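# A Short Proof of the Polar Decomposition Bounds for Gaussian Inputs over Complex-Valued AWGN Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the amplitude and phase of a complex-valued channel input are independent, the mutual information is the sum of an amplitude term, a phase term, and a cross term. For circularly symmetric Gaussian inputs over additive white Gaussian noise (AWGN) channels, Xie, Wang, and Yang bounded the first two terms. They also showed that, at high signal-to-noise ratio (SNR), the bounds are tight and the cross term vanishes. A short proof of these results is given, with the same constants and strict inequalities. The bounds come from the triangle inequality applied to two independent channel outputs, and the three high-SNR limits come from a single dominated convergence argument. No Bessel function, series expansion, or functional inequality is needed. The high-SNR limits for amplitude phase shift keying with a fixed product constellation (product-APSK) are also recovered. In addition, the cross term is shown to vanish at high SNR over AWGN channels for every fixed input distribution with independent amplitude and phase.

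## I. Introduction

The input of a complex-valued channel can be described by its real and imaginary parts or by its amplitude and phase,

$$X=X_I+jX_Q=X_{\|}e^{jX_\angle}.$$

Over an AWGN channel, independent real and imaginary parts travel through two separate sub-channels. Independent amplitude and phase generally do not, because the noise couples them. One therefore asks how much information each of them carries, and how much is lost by treating them separately.

Goebel *et al.* [1] split the mutual information into four polar terms and gave high-SNR approximations for Gaussian inputs. Xie, Wang, and Yang [2] obtained a symmetric three-term decomposition for inputs with independent amplitude and phase. For Gaussian inputs over AWGN channels, they gave a lower bound on the amplitude term and an upper bound on the phase term, valid at every SNR and tight at high SNR.

The derivation in [2] has two laborious steps. The first shows that the output amplitude has conditional variance below half the noise power. The Rice mean is written with Bessel functions, which are estimated by a power series in one range and by a large-argument expansion in the other. The latter expansion diverges, so it needs a remainder estimate to yield an inequality. The second step obtains the high-SNR limits by computing several conditional densities and approximating each by a Gaussian density.

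The first step can be shortened by quoting the Gaussian Poincaré inequality and its equality case [3], [4], since the modulus is a 1-Lipschitz function. This moves the work into that inequality, which is proved in [3] by a Hermite expansion, and it leaves the second step untouched.

In this correspondence, we replace both steps by elementary arguments.

1. The square of the Rice mean equals $\mathbb E|Y_1Y_2|$ for two independent outputs with the same input. Their product is a difference of two independent squares, and the triangle inequality gives the variance bound.
2. Revealing the input phase leaves a real-valued AWGN channel. As a result, one difference of entropies controls the gaps in both bounds and the cross term. Both entropies converge to that of the input amplitude.

Several ingredients are familiar. The decomposition, and the passage from the variance bound to the two information bounds, are due to [2]. Taking the sum and difference of two independent copies is a classical Gaussian device, used for instance in [5]. Our lower bound on the Rice mean is well known as an approximation [6]. Giving a phase to the receiver is a standard converse technique [7], [8]. The continuity of entropy under a small Gaussian perturbation is also known [9], and we prove the case we need. We are not aware of an earlier use of the product argument in item 1, or of the reduction in item 2 for these bounds.

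Section II derives the decomposition and states the results. Sections III and IV treat Gaussian and product-APSK inputs, and Section V concludes. Appendix A proves the variance bound. Appendix B, which the rest of the proof does not use, extends the cross-term limit to other inputs. The numerical comparisons of [2] are not revisited.

Throughout, $I(\cdot\,;\cdot)$, $H(\cdot)$, and $h(\cdot)$ are mutual information, entropy, and differential entropy in bits. We write $\log$ for the natural logarithm and $\gamma$ for Euler's constant. The subscripts $I$, $Q$, $\|$, and $\angle$ mark the real part, imaginary part, amplitude, and phase. Phases lie in $[-\pi,\pi)$, and the phase of $0$ is taken to be $0$. From [10] we use the chain rule, Fano's inequality, the mutual information of the Gaussian channel, and the maximum-entropy bound $h(U)\le\frac12\log_2(2\pi e\operatorname{Var}[U])$ for real $U$.

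## II. Polar Decomposition of Mutual Information

Let $X$ have independent amplitude and phase, and let $Y$ be the output of any channel. The chain rule and $I(X_{\|};X_\angle)=0$ give

$$I(X;Y)=I(X_\angle;Y)+I(X_{\|};Y\mid X_\angle),\tag{1}$$

$$I(X_{\|};Y\mid X_\angle)=I(X_{\|};X_\angle,Y)=I(X_{\|};Y)+I(X_{\|};X_\angle\mid Y).\tag{2}$$

Together they prove the decomposition of [2],

$$I(X;Y)=\underbrace{I(X_{\|};Y)}_{\text{amplitude term}}+\underbrace{I(X_\angle;Y)}_{\text{phase term}}+\underbrace{I(X_{\|};X_\angle\mid Y)}_{\text{cross term}}.\tag{3}$$

From now on the channel is

$$Y=X+W,\tag{4}$$

where $W\sim\mathrm{CN}(0,N_0)$ is independent of $X$, $E_s=\mathbb E|X|^2\in(0,\infty)$, and $\mathrm{SNR}=E_s/N_0$. The results of [2] to be proved are as follows.

**Theorem.** *Consider the channel (4), and let*

$$c=1+\tfrac12\log_2\pi-\tfrac{1+\gamma}{2}\log_2e\approx0.69 .$$

*(a) If $X\sim\mathrm{CN}(0,E_s)$, then at every SNR*

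$$I(X_{\|};Y)=I(X_{\|};Y_{\|})>\tfrac12\log_2(1+\mathrm{SNR})-c,\tag{5}$$

$$I(X_\angle;Y)=I(X_\angle;Y_\angle\mid Y_{\|})<\tfrac12\log_2(1+\mathrm{SNR})+c.\tag{6}$$

*The gaps in both inequalities tend to $0$ as $\mathrm{SNR}\to\infty$. The cross term tends to $0$ both as $\mathrm{SNR}\to\infty$ and as $\mathrm{SNR}\to0$.*

*(b) If $X$ is uniform on a fixed product-APSK constellation with $2^{m_{\|}}$ rings and $2^{m_\angle}$ phases, then the amplitude, phase, and cross terms tend to $m_{\|}$, $m_\angle$, and $0$, respectively, as $\mathrm{SNR}\to\infty$.*

We first evaluate the left side of (2). By circular symmetry, $Z=We^{-jX_\angle}$ is $\mathrm{CN}(0,N_0)$ and independent of $X$, and

$$Ye^{-jX_\angle}=(X_{\|}+Z_I)+jZ_Q .\tag{7}$$

Given $X_\angle$, observing $Y$ is equivalent to observing (7). Since $(X_\angle,Z_Q)$ is independent of $(X_{\|},Z_I)$,

$$I(X_{\|};Y\mid X_\angle)=I(X_{\|};X_{\|}+Z_I)=h(X_{\|}+Z_I)-h(Z_I),\tag{8}$$

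where $h(Z_I)=\frac12\log_2(\pi eN_0)$.

## III. Gaussian Inputs

Scaling $X$ and $W$ together changes no mutual information, so we take $E_s=1$ and $N_0=1/\mathrm{SNR}$. The phase $X_\angle$ is uniform and independent of $X_{\|}$, whose density is $p(r)=2re^{-r^2}$ for $r>0$ and $p(r)=0$ otherwise.

The variable $X_{\|}^2$ is exponential with mean $1$, so $\mathbb E[\log X_{\|}^2]=-\gamma$ and

$$h(X_{\|})=-\mathbb E[\log_2p(X_{\|})]=(1+\gamma/2)\log_2e-1 .$$

As $Y$ is distributed like $\sqrt{1+N_0}\,X$, we have

$$h(Y_{\|})=h(X_{\|})+\tfrac12\log_2(1+N_0),\tag{9}$$

and hence

$$h(Y_{\|})-h(Z_I)=\tfrac12\log_2(1+\mathrm{SNR})-c.\tag{10}$$

### A. The Amplitude Term

Given $X_{\|}$, the output is circularly symmetric. Thus $Y_\angle$ is independent of $(X_{\|},Y_{\|})$, and

$$I(X_{\|};Y)=I(X_{\|};Y_{\|})=h(Y_{\|})-h(Y_{\|}\mid X_{\|}).$$

Appendix A shows that

$$\operatorname{Var}\big[\,|x+W|\,\big]<N_0/2\qquad\text{for every }x\in\mathbb C.\tag{11}$$

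By (7), $Y_{\|}=|X_{\|}+Z|$. Applying the maximum-entropy bound for each value of $X_{\|}$ and averaging, we get

$$h(Y_{\|}\mid X_{\|})<h(Z_I).\tag{12}$$

Therefore

$$\delta\triangleq I(X_{\|};Y)-\big[h(Y_{\|})-h(Z_I)\big]>0.\tag{13}$$

By (10), this is (5), and $\delta$ is its gap.

### B. The Phase Term

The equality in (6) holds because $Y_{\|}=|X_{\|}+Z|$ is independent of $X_\angle$. Define

$$\Delta\triangleq h(X_{\|}+Z_I)-h(Y_{\|}).$$

Substituting (8), (10), and $I(X;Y)=\log_2(1+\mathrm{SNR})$ into (1) gives

$$I(X_\angle;Y)=\tfrac12\log_2(1+\mathrm{SNR})+c-\Delta.\tag{14}$$

Substituting (8) and (13) into (2) gives

$$\Delta=\delta+I(X_{\|};X_\angle\mid Y).\tag{15}$$

Hence $\Delta\ge\delta>0$. This proves (6), and $\Delta$ is its gap.

### C. The Cross Term

By (3), the cross term lies between $0$ and $\log_2(1+\mathrm{SNR})$, so it vanishes as $\mathrm{SNR}\to0$.

By (15), the cross term and both gaps lie in $[0,\Delta]$. All the high-SNR claims therefore follow from $\Delta\to0$, which by (9) amounts to

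$$h(X_{\|}+Z_I)\to h(X_{\|})\qquad\text{as }N_0\to0.\tag{16}$$

The density of $X_{\|}+Z_I$ is $q(r)=\mathbb E[p(r-\sqrt{N_0}\,G)]$, where $G\sim N(0,1/2)$. Since $p$ is continuous on $\mathbb R$ and $p\le\sqrt{2/e}<1$, we have $q<1$ and $q\to p$ pointwise. Moreover $p(r)\le2e^{-|r|}$, because $r\le e^{r-1}\le e^{r^2-r}$. For $N_0\le1$, it follows that $q(r)\le Ke^{-|r|}$ with $K=2\,\mathbb E[e^{|G|}]<\infty$. The inequality $-u\log u\le\sqrt u$ on $[0,1]$ now gives

$$0\le-q(r)\log q(r)\le\sqrt K\,e^{-|r|/2}.$$

Dominated convergence yields (16), and part (a) is proved.

## IV. Product-APSK Inputs

A product-APSK constellation consists of all points $re^{j\varphi}$, where $r$ ranges over $2^{m_{\|}}$ distinct positive radii and $\varphi$ over $2^{m_\angle}$ equally spaced phases. A uniform input on it has independent amplitude and phase, with entropies $m_{\|}$ and $m_\angle$. The three quantities

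$$m_{\|}-I(X_{\|};Y)=H(X_{\|}\mid Y),\qquad m_\angle-I(X_\angle;Y)=H(X_\angle\mid Y),\qquad I(X_{\|};X_\angle\mid Y)$$

all lie in $[0,H(X\mid Y)]$.

Let $d$ be the minimum distance of the constellation. Nearest-point detection can fail only if $|W|\ge d/2$, and the probability of this event tends to $0$ with $N_0$. Fano's inequality then gives $H(X\mid Y)\to0$, which proves part (b). ∎

## V. Conclusions

For Gaussian inputs over AWGN channels, the bounds of Xie, Wang, and Yang and their high-SNR limits are contained in the chain

$$h(Y_{\|})-h(Z_I)<I(X_{\|};Y)\le I(X;Y)-I(X_\angle;Y)=h(X_{\|}+Z_I)-h(Z_I).$$

The first inequality comes from the triangle inequality, and the gap in the second is the cross term. The difference between the two ends vanishes at high SNR. Neither the Rice density nor the density of the phase error has to be computed.

## Appendix

### A. Proof of $\operatorname{Var}[\,|x+W|\,]<N_0/2$

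Let $Y_1,Y_2$ be independent copies of $x+W$. Then

$$S=\tfrac12(Y_1+Y_2)\sim\mathrm{CN}(x,N_0/2),\qquad D=\tfrac12(Y_1-Y_2)\sim\mathrm{CN}(0,N_0/2)$$

are independent. Replacing $D$ by $jD$ preserves their joint law and changes the sign of $D^2$. Hence

$$\begin{aligned}
\big(\mathbb E|x+W|\big)^2&=\mathbb E|Y_1Y_2|=\mathbb E|S^2-D^2|\\
&=\tfrac12\,\mathbb E\big[\,|S^2-D^2|+|S^2+D^2|\,\big]>\mathbb E|S|^2=|x|^2+N_0/2 .
\end{aligned}\tag{17}$$

The triangle inequality is strict here because equality requires $D^2/S^2$ to be real, which has probability zero. Subtracting (17) from $\mathbb E|x+W|^2=|x|^2+N_0$ proves (11). ∎

As observed in [2], the variance tends to $N_0/2$ as $|x|\to\infty$. Indeed, we may take $x>0$, and then $|x+W|-x$ tends to $W_I$ and is dominated by $|W|$.

### B. Proof of $I(X_{\|};X_\angle\mid Y)\to0$ for Other Inputs

**Proposition.** *Over the channel (4), for every fixed input distribution with independent amplitude and phase, the cross term tends to $0$ as $N_0\to0$.*

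*Proof.* If $\Pr(X=0)>0$, independence and our phase convention force $X_\angle=0$ almost surely, and the cross term is zero. So assume $X_{\|}>0$ almost surely.

Write $X_{\|}+Z=Y_{\|}e^{j\Theta}$ with $\Theta\in[-\pi,\pi)$, and let $T=Y_{\|}\Theta$. An arc of at most half a circle is at most $\pi/2$ times its chord, so

$$|T|\le\tfrac\pi2\,\big|Y_{\|}e^{j\Theta}-Y_{\|}\big|\le\tfrac\pi2\big(|Z|+|X_{\|}-Y_{\|}|\big)\le\pi|Z|.\tag{18}$$

We have $Y_\angle=X_\angle+T/Y_{\|}$ modulo $2\pi$, and $X_\angle$ is independent of $(X_{\|},Y_{\|},T)$. Therefore

$$I(X_{\|};X_\angle\mid Y)\le I(X_{\|};X_\angle,Y_\angle\mid Y_{\|})=I(X_{\|};X_\angle,T\mid Y_{\|})=I(X_{\|};T\mid Y_{\|}).\tag{19}$$

The map $\rho e^{j\theta}\mapsto(\rho,\rho\theta)$ is one-to-one and preserves area, so

$$h(Y_{\|}\mid X_{\|})+h(T\mid X_{\|},Y_{\|})=h(Z)=2h(Z_I).$$

Both terms on the left are bounded above by (11) and (18), and so both are finite. The proof of (12) did not use the distribution of $X_{\|}$, so $h(T\mid X_{\|},Y_{\|})>h(Z_I)$. With (19) and the maximum-entropy bound, this gives

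$$I(X_{\|};X_\angle\mid Y)\le h(T)-h(Z_I)\le\tfrac12\log_2\frac{2\,\mathbb E[T^2]}{N_0}.\tag{20}$$

Finally, write $Z=\sqrt{N_0}\,V$ with $V\sim\mathrm{CN}(0,1)$ fixed, and let $N_0\to0$. Almost surely $\Theta\to0$, and since $Y_{\|}\sin\Theta=Z_Q$,

$$\frac{T}{\sqrt{N_0}}=\frac{\Theta}{\sin\Theta}\,V_Q\to V_Q .$$

By (18) and dominated convergence, $\mathbb E[T^2]/N_0\to1/2$. The right side of (20) therefore tends to $0$. ∎
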